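# Lopsided convergence: its exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Royset and Wets quantified lopsided convergence through the sup-projections of bifunctions. We ask how far a description of lopsided convergence itself can be simplified, and determine its place in the projective hierarchy. For continuous bifunctions on Polish spaces, with an outer space that has no isolated points, it is $\Pi^1_3$-complete if the inner space is not $\sigma$-compact, $\Pi^1_2$-complete if that space is $\sigma$-compact but not locally compact, and at most $\Pi^1_1$ otherwise. In the first case, none of the three alternating quantifiers in the definition can be eliminated. The $\Pi^1_3$ lower bound persists for sequences of matrix games in spaces of probability distributions. For bifunctions that are concave and upper semicontinuous on a separable Banach space, the subsequential version of the convergence admits a general $\Pi^1_2$ upper bound exactly when that space is reflexive. We also construct a computable sequence of rational matrix games that lop-converges to a specified limit if and only if every real number is constructible.

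**Keywords** Lopsided convergence · Lop-distance · Recovery sequences · Matrix games · Projective hierarchy · Reflexivity

**Mathematics Subject Classification** 49J45 · 90C47 · 03E15 · 46B10

## 1 Introduction

Lopsided convergence goes back to Attouch and Wets [2]. Jofré and Wets [9,10] adapted it to finite-valued bifunctions and applied it to equilibrium problems. It has since been used for optimality functions [14] and optimization under stochastic ambiguity [15]; see also [7]. In [16], Royset and Wets allow arbitrary domains in a product of metric spaces. They remark that the notion lacks a direct geometric interpretation, and they seek a distance that characterizes it. Their *lop-distance*, the Attouch–Wets distance between sup-projections, does so under compactness assumptions, but only after bifunctions with equal sup-projections have been identified.

One would like a criterion that needs neither compactness nor this identification. A single distance is too much to expect, since even set-convergence is not metrizable without local compactness [6]. But set-convergence and epi-convergence still have simple descriptions by neighborhoods, and one might hope for the same here.

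We show that no such description exists, and measure by how much it fails. Let a sequence of bifunctions and a candidate limit depend on a parameter, and consider the set of parameters for which convergence takes place. For continuous bifunctions on $X\times Y$, where $X$ has no isolated points, Theorem 4.3 gives the following classification.

| Inner space $Y$ | Example | Convergence sets |
|---|---|---|
| locally compact | $\mathbb R^m$ | $\Pi^1_1$; Borel if $X$ is $\sigma$-compact |
| $\sigma$-compact, not locally compact | $k$-sparse vectors in $\ell^2$ | exactly the $\Pi^1_2$ sets |
| not $\sigma$-compact | $\ell^2$; distributions on $\mathbb R$ | exactly the $\Pi^1_3$ sets |

In the examples behind the last two rows, the lop-distance is identically zero. When convergence holds it is tight, and when it fails it fails along every subsequence.

Convexity does not remove the difficulty. The $\Pi^1_3$ bound is attained by matrix games (Theorem 4.4), and by zero bifunctions whose inner domains are triangles in $\ell^2$ (Theorem 4.5). What does help is the combination of concavity, reflexivity, and passage to subsequences (Corollary 5.2). None of this affects the sufficient conditions or the stability theorems of [16]. The lower bounds concern conditions that are also necessary.

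We are not aware of earlier complexity results for lopsided convergence. The closest work is that of Becker [4], who represents $\Sigma^1_2$ sets by pointwise limits of subsequences of continuous functions and thereby reaches the third projective level; see also [5] and [12, Sect. 37]. Failure of $\sigma$-compactness raises the complexity of spaces with the topology of pointwise convergence [1], and order convergence in Banach lattices is classified in [3]. Kaufman [11] used nonreflexivity to produce non-Borel sets. Our tools are classical: the Suslin operation, Hurewicz's theorem, Choquet's capacitability argument, and the basic sequences of Singer and Pełczyński [13,17]. The point particular to lopsided convergence is that a recovery sequence can carry an arbitrary real number in its fine position, and the inner variable can then test that number.

Section 2 motivates the question. Section 3 contains the definitions and upper bounds, Sect. 4 the constructions, and Sect. 5 the consequences.

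Throughout, $X$, $Y$, and the parameter space $P$ are nonempty Polish spaces with compatible metrics $d$. Products carry the max-metric. We write $\mathcal P(Z)$ for the probability distributions on $Z$ under weak convergence, $t_+=\max\{t,0\}$, and $\operatorname{dist}(\cdot,\emptyset)=\infty$. The letters $N,N'$ denote infinite subsets of $\mathbb N=\{1,2,\dots\}$.

## 2 Motivation

### 2.1 Eliminating recovery sequences

Epi-convergence of $f^\nu$ to $f$ requires a recovery sequence at every point. These sequences can be eliminated, because epi-convergence amounts to

$$f(x)=\sup_{U\ni x}\liminf_\nu\inf_U f^\nu=\sup_{U\ni x}\limsup_\nu\inf_U f^\nu\quad\text{for all }x,$$

where $U$ runs through a countable base. For continuous functions, the infima can be taken over a countable dense set. Only one quantifier over an uncountable set remains, namely "for all $x$".

Lopsided convergence has three such quantifiers. *For all* $x$, *there is* a sequence $x^\nu\to x$ that works against *all* convergent sequences $y^\nu$. If $Y$ is locally compact, the last requirement splits into countably many, and a diagonal argument meets them together. The question is whether anything can replace that argument in general.

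### 2.2 Stochastic ambiguity

A main application in [15,16] is the problem

$$\min_{x\in C}\ \sup_{y\in D(x)}\int\varphi(x,\omega)\,y(d\omega),$$

with $Y=\mathcal P(\mathbb R^m)$. This space is not $\sigma$-compact. On the other hand, the objective is linear in $y$ and the ambiguity sets are usually convex. A lower bound that is relevant to this application should respect that structure, which is the purpose of Sect. 4.3.

## 3 Lopsided convergence in families

### 3.1 Definition

A bifunction $F$ is a real-valued function on a nonempty set $\{(x,y):x\in C,\ y\in D(x)\}\subset X\times Y$, where $D(x)\neq\emptyset$ for $x\in C$. For $x\in C$, put $F(x,y)=-\infty$ when $y\notin D(x)$, and let

$$H(x)=\{(y,r)\in Y\times\mathbb R: r\le F(x,y)\}$$

be the hypograph of $F(x,\cdot)$. The objects $C^\nu,D^\nu,H^\nu$ belong to $F^\nu$ in the same way.

A sequence $x^\nu\in C^\nu\to x\in C$ is a *recovery sequence* for $x$ if

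$$\limsup_{\nu\in N}F^\nu(x^\nu,y^\nu)\le F(x,y)\quad\text{for all $N$ and all }y^\nu\in D^\nu(x^\nu)\xrightarrow{N}y\in Y.$$

Equivalently,

$$\operatorname{OutLim}H^\nu(x^\nu)\subset H(x).\tag{1}$$

Recovery sequences *along* $N$ are defined by restricting all indices to $N$.

**Definition 3.1** (*Lopsided convergence* [16]) The bifunctions $F^\nu$ lop-converge to $F$ when the following hold.

(a) Let $x^\nu\in C^\nu\xrightarrow{N}x$. If $x\in C$ and $y\in D(x)$, there are $y^\nu\in D^\nu(x^\nu)\xrightarrow{N}y$ with $\liminf_{\nu\in N}F^\nu(x^\nu,y^\nu)\ge F(x,y)$. If $x\notin C$, there are $y^\nu\in D^\nu(x^\nu)$ with $F^\nu(x^\nu,y^\nu)\xrightarrow{N}\infty$.

(b) Every $x\in C$ has a recovery sequence.

We say that $F^\nu$ lop-converges *subsequentially* to $F$ if every subsequence has a further subsequence that lop-converges to $F$.

Lop-convergence is *tight* [16, Definitions 3.5 and 3.6] if, up to any $\varepsilon>0$ and for large $\nu$, the inner suprema along recovery sequences and the outer infima can be computed on fixed compact sets. In all our constructions, the $C^\nu$ share a point, and all inner suprema equal one constant and are attained at one point of $Y$. Tightness is then automatic.

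### 3.2 Projective sets: a summary

We refer to [12], especially Sect. 37. In a Polish space, the $\Sigma^1_1$ (analytic) sets are the projections of Borel sets. The $\Pi^1_k$ sets are the complements of $\Sigma^1_k$ sets, and the $\Sigma^1_{k+1}$ sets are the projections of $\Pi^1_k$ sets. Thus a $\Pi^1_3$ set is defined by a Borel condition preceded by quantifiers $\forall\exists\forall$ over Polish spaces. Each class is closed under countable unions and intersections.

If $P$ is uncountable, it has $\Pi^1_k$ subsets that are not $\Sigma^1_k$, and hence belong to no lower level. Since all uncountable Polish spaces are Borel isomorphic, for uncountable $X$ every $\Pi^1_{k+1}$ set $S\subset P$ can be written as

$$S=\{p:(p,x)\in A\ \text{ for all }x\in X\},\qquad A\subset P\times X\text{ of class }\Sigma^1_k.\tag{2}$$

**Definition 3.2** (*Families*) A family assigns bifunctions $F_p,F^1_p,F^2_p,\dots$ to each $p\in P$. It is *Borel* if, for each of them, the relations $x\in C_p$ and $(x,y)\in\operatorname{dom}F_p$ and the values are Borel in $(p,x,y)$. It is *continuous* if all domains equal $X\times Y$ and the values are continuous in $(p,x,y)$. We put

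$$\begin{aligned}
R&=\{(p,x):x\in C_p\text{ has a recovery sequence}\},\\
\Lambda&=\{p:F^\nu_p\text{ lop-converges to }F_p\},\\
\Lambda^{\rm sub}&=\{p:F^\nu_p\text{ lop-converges subsequentially to }F_p\}.
\end{aligned}$$

The family *realizes* $S\subset P$ if $F^\nu_p$ lop-converges tightly to $F_p$ for $p\in S$, while no subsequence lop-converges to $F_p$ for $p\notin S$. In that case $\Lambda=\Lambda^{\rm sub}=S$.

Lop-convergence is *$\Pi^1_k$-complete* for a class of families if, with $P$ the Cantor set, their sets $\Lambda$ are exactly the $\Pi^1_k$ sets.

### 3.3 Upper bounds

The subsequence in subsequential lop-convergence must serve all $x$ at once. We first show that it may be allowed to depend on $x$.

Fix a countable dense set $Q\subset Y\times\mathbb R$. For $x\in C^\nu$, let

$$\delta^\nu(x)=\min\{1,\operatorname{dist}(\cdot,H^\nu(x))\},$$

regarded as a point of the compact metrizable space $[0,1]^Q$. These functions are 1-Lipschitz. Hence, if $\delta^\nu(x^\nu)\xrightarrow{N}\delta$, the convergence extends to all of $Y\times\mathbb R$, and

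$$\operatorname{OutLim}_{\nu\in N}H^\nu(x^\nu)=\{q\in Y\times\mathbb R:\delta(q)=0\}.\tag{3}$$

**Proposition 3.3** (Subsequential lop-convergence) *The bifunctions $F^\nu$ lop-converge subsequentially to $F$ if and only if condition* (a) *of Definition 3.1 holds and*

(b′) *for every $N$ and $x\in C$, the point $x$ has a recovery sequence along some $N'\subset N$.*

*Proof* Condition (a) says that $\operatorname{dist}((y,F(x,y)),H^\nu(x^\nu))\xrightarrow{N}0$ when $x\in C$ and $y\in D(x)$, and that $\sup F^\nu(x^\nu,\cdot)\xrightarrow{N}\infty$ when $x\notin C$. These are limits of numerical sequences, so subsequential lop-convergence implies (a). It clearly implies (b′).

Conversely, let $N$ be given. Every sequence of sets in a separable metric space has a set-convergent subsequence [6, Sect. 5.2]. Shrinking $N$, we may therefore assume that the graphs $\{(x,\delta^\nu(x)):x\in C^\nu\}$ set-converge along $N$.

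Let $x\in C$. By (b′) and compactness, there is a recovery sequence $x^\nu$ along some $N'\subset N$ with $\delta^\nu(x^\nu)\xrightarrow{N'}\delta$. Then $(x,\delta)$ belongs to the limit of the graphs. So there are $\tilde x^\nu\in C^\nu$ with $(\tilde x^\nu,\delta^\nu(\tilde x^\nu))\xrightarrow{N}(x,\delta)$. By (1) and (3), $\tilde x^\nu$ is a recovery sequence along all of $N$. □

**Theorem 3.4** (Upper bounds for Borel families) *For a Borel family, the following hold.*

(a) *$R$ is $\Sigma^1_2$, and $\Lambda$ and $\Lambda^{\rm sub}$ are $\Pi^1_3$.*

(b) *If $Y$ is a separable reflexive Banach space and all hypographs $H_p(x)$, $H^\nu_p(x)$ are closed and convex, then $\Lambda^{\rm sub}$ is $\Pi^1_2$.*

*Proof* Definition 3.1(a) is a Borel condition preceded by $\forall(N,(x^\nu),x,y)\,\exists(y^\nu)$, so it is $\Pi^1_2$ in $p$. Being a recovery sequence along $N$ is $\Pi^1_1$ in $(p,x,N,(x^\nu))$. Part (a) follows by counting quantifiers in Definition 3.1(b) and in (b′).

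For part (b), let $B$ be a closed ball in $Y\times\mathbb R$. In the weak topology, $B$ is compact and metrizable, with the same Borel sets, and it meets each hypograph in a compact set. A Borel set with compact sections has a Borel projection [12, Theorem 18.18]. Thus the conditions $H_p(x)\cap B\ne\emptyset$ and $H^\nu_p(x)\cap B\neq\emptyset$ are Borel in $(p,x)$, and so is the map $\delta^\nu_p(x)$.

In (b′) we may require that $\delta^\nu_p(x^\nu)$ converge along $N'$. The limit $\delta$ is continuous and quasiconvex, hence weakly lower semicontinuous. It therefore attains its infimum on every closed ball. Since $H_p(x)$ is closed, (3) shows that (1) is equivalent to

$$B\cap H_p(x)=\emptyset\ \Longrightarrow\ \inf_{q\in Q\cap B}\delta(q)>0$$

for all closed balls $B$ with center in $Q$ and positive rational radius. This is a Borel condition. Hence (b′) is $\Pi^1_2$, and Proposition 3.3 applies. □

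For continuous families, compactness in $Y$ lowers the bounds by routine arguments.

**Proposition 3.5** (Upper bounds under compactness) *For a continuous family, the following hold.*

(a) *If $Y$ is $\sigma$-compact, then $R$ is $\Sigma^1_1$ and $\Lambda$ is $\Pi^1_2$.*

(b) *If $Y$ is locally compact, then $R$ is Borel and $\Lambda$ is $\Pi^1_1$. If in addition $X$ is $\sigma$-compact, then $\Lambda$ is Borel.*

*Proof* Fix countable bases of $X$ and $Y$. By continuity of $F_p$, a sequence $x^\nu\to x$ is a recovery sequence if and only if, for every $j\in\mathbb N$, the space $Y$ is covered by the basic sets $V$ that satisfy

$$\exists m\ \forall\nu\ge m\ \forall y\in V:\quad F^\nu_p(x^\nu,y)\le F_p(x,y)+1/j.$$

For each $V$, this condition is Borel in $(p,x,(x^\nu))$. If $Y$ is a countable union of compact sets, covering $Y$ means covering each of them by finitely many such $V$. This is again a Borel condition, and (a) follows.

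For (b), let $K_1\subset K_2\subset\cdots$ be nonempty compact sets whose interiors cover $Y$, and put

$$r^\nu_j(p,x)=\inf_{x'\in X}\Big\{d(x',x)+\max_{y\in K_j}\big(F^\nu_p(x',y)-F_p(x,y)\big)_+\Big\}.$$

By a diagonal argument, $(p,x)\in R$ if and only if $r^\nu_j(p,x)\to0$ for every $j$. Each $r^\nu_j$ is upper semicontinuous, so $R$ is Borel. For fixed $p$ and $j$, the functions $r^\nu_j(p,\cdot)$ are equicontinuous. Definition 3.1(b) therefore needs checking only on a countable dense set, and it is Borel in $p$.

Let $Y_0\subset Y$ be countable and dense. By continuity, Definition 3.1(a) holds if and only if, for all $y\in Y_0$ and $j\in\mathbb N$, the space $X$ is covered by the basic sets $U$ that satisfy

$$\exists m\ \forall\nu\ge m\ \forall x\in U\ \exists y'\in Y_0:\quad d(y',y)<1/j,\quad F^\nu_p(x,y')>F_p(x,y)-1/j.$$

This covering condition is $\Pi^1_1$ in $p$. If $X$ is $\sigma$-compact, so is $U$, and the part beginning with $\forall x\in U$ defines a $G_\delta$ set. The covering condition is then Borel, as before. □

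## 4 Lower bounds

### 4.1 Basic constructions

We use two trees $T$. The *full tree* consists of all nonempty finite sequences from $\mathbb N$. The *ray* consists of $(1),(1,1),\dots$. A node $s$ has length $|s|$ and initial segments $s|n$. A *branch* is an infinite sequence $\alpha$ with all $\alpha|n\in T$. We write $s^\nu\to\alpha$ if, for every $n$, the node $s^\nu$ eventually extends $\alpha|n$. Let $T^\nu$ be the finite set of nodes whose length and entries are at most $\nu$.

Let $W$ be a Polish space. A *scheme* on $T$ consists of functions $a_s:W\times[0,1]\to[0,1]$, $s\in T$, such that $a_s$ is $|s|$-Lipschitz and $a_s\le a_t$ whenever $s$ extends $t$. For a branch $\alpha$, put $a_\alpha=\inf_n a_{\alpha|n}$. A point $(w,z)$ is *clear* if $a_\alpha(w,z)=0$ for every branch $\alpha$. The scheme *represents* the set

$$A=\{w\in W:(w,z)\text{ is clear for some }z\in[0,1]\}.$$

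**Lemma 4.1** (Representation by schemes) *Every $\Sigma^1_1$ set $A\subset W$ is represented by a scheme on the ray. Every $\Sigma^1_2$ set $A\subset W$ is represented by a scheme on the full tree whose functions $a_\alpha$ take only the values $0$ and $1$. These schemes can be chosen with the following properties.*

(a) *For $w\notin A$ and $\mu\in\mathcal P([0,1])$, some branch $\alpha$ has $\int a_\alpha(w,z)\,\mu(dz)>0$.*

(b) *For the full tree and $W=P\times[0,1]$, each $a_\alpha(p,\xi,z)$ vanishes unless $\xi$ equals a number $\xi_\alpha$ that depends only on $\alpha$.*

*Proof* Identify $\mathbb N^{\mathbb N}$ with the irrationals in $[0,1]$. A $\Sigma^1_1$ set is then the projection of a $G_\delta$ subset of $W\times[0,1]$. Write the complement of that subset as a union of closed sets $B_j$, and set

$$a_s=\sup_j2^{-j}\big(1-|s|\operatorname{dist}(\cdot,B_j)\big)_+.$$

The limit along the ray is positive exactly on $\bigcup_jB_j$. This gives the representation and (a).

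Next, let $A$ be $\Sigma^1_2$. There is an analytic set $B\subset W\times[0,1]$ whose complement projects onto $A$. By [12, Theorem 25.7],

$$B=\bigcup_{\beta\in\mathbb N^{\mathbb N}}\bigcap_nE_{\beta|n},\tag{4}$$

with closed sets $E_r$ that decrease along branches. Let $B_s$ be the union of the finitely many $E_r$ with $|r|=|s|$ and $r\le s$ entrywise. Put

$$a_s=\big(1-|s|\operatorname{dist}(\cdot,B_s)\big)_+.\tag{5}$$

This is a scheme, and $a_\alpha$ equals $1$ on $\bigcap_nB_{\alpha|n}$ and $0$ elsewhere. These intersections cover $B$. They are also contained in $B$. Indeed, for a point in $\bigcap_nB_{\alpha|n}$, the nodes $r$ bounded entrywise by $\alpha$ with $E_r$ containing that point form an infinite, finitely branching tree, and König's lemma provides a branch. Thus the clear points are those outside $B$.

For (a), we use the standard capacitability argument. Let $M_s$ be the set of $z$ such that $(w,z)\in\bigcap_nE_{\beta|n}$ for some $\beta$ with $\beta_i\le s_i$ for $i\le|s|$. These sets are analytic, hence $\mu$-measurable. Since $w\notin A$, the sets $M_{(k)}$ increase to $[0,1]$ as $k\to\infty$. Likewise, $M_{(s,k)}$ increases to $M_s$. We can therefore choose $\alpha$ inductively with $\mu(M_{\alpha|n})>1/2$ for all $n$. As $a_s(w,\cdot)=1$ on $M_s$, we obtain $\int a_\alpha(w,z)\,\mu(dz)\ge1/2$.

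For (b), identify $\mathbb N$ with $\mathbb N\times\{0,1\}$. A node becomes a pair $(s,t)$, where $t$ is a binary word of length $|s|$. Let $I_t$ be the closed dyadic interval coded by $t$, and use the functions

$$\min\big\{a_s(p,\xi,z),\ (1-|t|\operatorname{dist}(\xi,I_t))_+\big\}.$$

This changes neither the clear points nor property (a). □

The next lemma contains all that Sect. 4.2 needs from the geometry of $X$ and $Y$.

**Lemma 4.2** (Oscillating functions and test points)

(a) *If $X$ has no isolated points, there are Lipschitz functions $\theta^\nu:X\to[0,1]$ such that every $(x,z)\in X\times[0,1]$ is the limit of a sequence $(x^\nu,\theta^\nu(x^\nu))$.*

(b) *Suppose that $T$ is the full tree and $Y$ is not $\sigma$-compact, or that $T$ is the ray and $Y$ is not locally compact. Then there are points $y_{s,\nu}\in Y$, for $s\in T$ and $\nu\in\mathbb N$, and a point $y^*$ outside their closure, such that for all $N$ and all nodes $s^\nu$,*

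$$y_{s^\nu,\nu}\text{ converges along }N\iff s^\nu\xrightarrow{N}\alpha\text{ for some branch }\alpha.\tag{6}$$

*Proof* For (a), let $\{x_i\}$ be dense in $X$. Given $\nu$, choose distinct points $x_{ij}$, $1\le i,j\le\nu$, with $d(x_{ij},x_i)<1/\nu$. Set $\theta^\nu(x_{ij})=j/\nu$ and extend to a Lipschitz function with values in $[0,1]$. The distance from any $(x,z)$ to the graph of $\theta^\nu$ tends to zero.

For (b), consider first the full tree. By Hurewicz's theorem [12, Theorem 7.10], a Polish space that is not $\sigma$-compact contains a closed copy of $\mathbb N^{\mathbb N}$. Restricting to a cylinder, we get a closed embedding $J:\mathbb N^{\mathbb N}\to Y$ that misses some point $y^*$. Put $y_{s,\nu}=J(s,\nu,\nu,\dots)$. The sequences $(s^\nu,\nu,\nu,\dots)$ converge to $\alpha$ exactly when $s^\nu\to\alpha$, because $\nu$ eventually exceeds $\alpha_1,\dots,\alpha_n$. This proves (6).

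For the ray, let $y_0$ have no compact neighborhood, take $y^*\ne y_0$, and put $r=d(y^*,y_0)/2$. For each $s$, choose a sequence $(y_{s,\nu})_\nu$ without cluster points in the closed ball of radius $r/|s|$ about $y_0$. If $|s^\nu|\xrightarrow{N}\infty$, the points $y_{s^\nu,\nu}$ converge to $y_0$. Otherwise $s^\nu$ is constant on an infinite subset of $N$, and they do not converge. □

On $[0,1]$ we always take $\theta^\nu(\xi)=2\operatorname{dist}(2^\nu\xi,\mathbb Z)$. This function assumes every value in $[0,1]$ within distance $2^{-\nu}$ of any given point.

### 4.2 Continuous bifunctions

**Theorem 4.3** (Classification) *Suppose that $X$ has no isolated points, and consider all continuous families on $X\times Y$ with parameter space $P$.*

(a) *If $Y$ is locally compact, every $\Lambda$ is $\Pi^1_1$, and it is Borel when $X$ is $\sigma$-compact.*

(b) *If $Y$ is $\sigma$-compact but not locally compact, the sets $R$ are exactly the $\Sigma^1_1$ subsets of $P\times X$, and the sets $\Lambda$ are exactly the $\Pi^1_2$ subsets of $P$.*

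(c) *If $Y$ is not $\sigma$-compact, the sets $R$ are exactly the $\Sigma^1_2$ subsets of $P\times X$, and the sets $\Lambda$ are exactly the $\Pi^1_3$ subsets of $P$.*

*In* (b) *and* (c), *each such subset of $P$ is realized by Lipschitz bifunctions with values in $[0,1]$ whose sup-projections are all identically $1$. In particular, the lop-distance between $F^\nu_p$ and $F_p$ is zero for all $\nu$ and $p$.*

*Proof* The upper bounds are in Sect. 3.3. Let $A\subset W=P\times X$ be $\Sigma^1_1$ in case (b) and $\Sigma^1_2$ in case (c). Take a scheme that represents $A$, and the objects of Lemma 4.2 for the same tree. Let $h:Y\to[0,1]$ be a Lipschitz function with $h(y^*)=1$ that vanishes at all $y_{s,\nu}$. Define $F_p(x,y)=h(y)$ and

$$F^\nu_p(x,y)=\max\Big\{h(y),\ \max_{s\in T^\nu}\,a_s\big(p,x,\theta^\nu(x)\big)\big(1-\nu\,d(y,y_{s,\nu})\big)_+\Big\}.$$

Every inner supremum equals $1$ and is attained at $y^*$. Definition 3.1(a) holds with $y^\nu=y$.

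Suppose that $(p,x)\in A$. Choose a clear point $u=(p,x,z)$, and then $x^\nu$ with $u^\nu:=(p,x^\nu,\theta^\nu(x^\nu))\to u$. Assume that $x^\nu$ is not a recovery sequence. Since $h$ is continuous and nonnegative, there are then $\varepsilon>0$, a sequence $y^\nu\xrightarrow{N}y$, and nodes $s^\nu$ with

$$a_{s^\nu}(u^\nu)\ge\varepsilon\quad\text{and}\quad d(y^\nu,y_{s^\nu,\nu})<1/\nu\qquad\text{for }\nu\in N.$$

By (6), $s^\nu\xrightarrow{N}\alpha$ for some branch $\alpha$. Monotonicity of the scheme gives $a_{\alpha|n}(u)=\lim_{\nu\in N}a_{\alpha|n}(u^\nu)\ge\varepsilon$ for every $n$. This is impossible because $u$ is clear.

Suppose that $(p,x)\notin A$, and let $x^\nu\xrightarrow{N}x$ be arbitrary. Shrink $N$ so that $u^\nu=(p,x^\nu,\theta^\nu(x^\nu))$ converges along $N$ to a point $u$. This point is not clear, so $a_\alpha(u)>0$ for some $\alpha$. Choose $n^\nu\to\infty$ so slowly that $s^\nu:=\alpha|n^\nu\in T^\nu$ for large $\nu$ and $n^\nu d(u^\nu,u)\xrightarrow{N}0$. By (6), the points $y^\nu=y_{s^\nu,\nu}$ converge along $N$ to some $y$, and $h(y)=0$. Hence

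$$\liminf_{\nu\in N}F^\nu_p(x^\nu,y^\nu)\ge\liminf_{\nu\in N}\big(a_{s^\nu}(u)-n^\nu d(u^\nu,u)\big)\ge a_\alpha(u)>0=F_p(x,y).$$

So $x$ has no recovery sequence along any subsequence.

It follows that $R=A$ and that the family realizes the set $S$ in (2). □

### 4.3 Matrix games

Passing to mixed strategies creates three obstacles. The outer player can randomize the number $z$, the inner player can mix test points, and recovery sequences are needed at all mixed strategies. Lemma 4.1(a) deals with the first and Lemma 4.1(b) with the third. For the second, we choose the test points so that their mixtures can be controlled.

Let $T$ be one of the two trees, and form the disjoint unions

$$\Omega=\{*\}\cup T\cup\{(s,k):k\in\mathbb N,\ s\in T^k\},\qquad \Omega^\nu=\{*\}\cup T^\nu\cup\{(s,k):k<\nu,\ s\in T^k\}.$$

We select points $e_\omega\in Y$, $\omega\in\Omega$, in one of three ways.

(i) If $Y=\mathcal P(\mathbb R)$, they are Dirac distributions at distinct integers.

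(ii) If $Y$ is a nonreflexive Banach space, they form a bounded basic sequence on which some continuous linear functional $\phi$ is identically $1$. Every nonreflexive space contains such a sequence [13,17].

(iii) If $Y$ is any infinite-dimensional Banach space, they form a normalized basic sequence.

Let $D$ be their closed convex hull, and denote the coefficients of $y\in D$ by $y_\omega$. In each case, $\ell^1$-convergence of probability vectors $(y_\omega)$ implies convergence of $\sum y_\omega e_\omega$ in $Y$.

Conversely, if convex combinations $y^\nu$ of the $e_\omega$ converge to $y$, their coefficients converge in $c_0(\Omega)$. For (ii) and (iii), this holds because the coefficient functionals are uniformly bounded. In cases (i) and (ii), the coefficients even converge in $\ell^1(\Omega)$, by Scheffé's lemma. For (ii), note that $\sum y_\omega=\phi(y)=1$.

For $s\in T^\nu$, put

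$$v_{s,\nu}=\sum_{n=1}^{|s|}2^{-n}e_{s|n}+2^{-|s|}e_{(s,\nu)}.\tag{7}$$

Let $D^\nu$ be the simplex with vertices $e_\omega$, $\omega\in\Omega^\nu$, and $v_{s,\nu}$, $s\in T^\nu$. These simplices increase, and their union is dense in $D$.

Let $X=\mathcal P([0,1])$ carry the Wasserstein distance of order one. Let $C^\nu\subset X$ be the simplex of distributions on the grid $G^\nu=\{i4^{-\nu}:0\le i\le4^\nu\}$. A *matrix game* on $C^\nu\times D^\nu$ is a bifunction that is affine in each variable. Its entries are its values at pairs of vertices.

**Theorem 4.4** (Matrix games) *Let $X=\mathcal P([0,1])$ and $S\subset P$. Suppose that either*

(a) *$Y$ is $\mathcal P(\mathbb R)$ or a separable nonreflexive Banach space, and $S$ is $\Pi^1_3$; or*

(b) *$Y$ is a separable infinite-dimensional Banach space, and $S$ is $\Pi^1_2$.*

*Use the full tree with choice* (i) *or* (ii) *in case* (a), *and the ray with choice* (iii) *in case* (b). *Then $S$ is realized by matrix games $F^\nu_p$ on $C^\nu\times D^\nu$ and the limit $F(x,y)=y_*$ on $X\times D$. The entries lie in $[0,1]$ and are continuous in $p$. For every $p$, the lop-distance between $F^\nu_p$ and $F$ is at most $4^{-\nu}$.*

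*Proof* Write $S$ as in (2), with $A\subset P\times[0,1]$, and represent $A$ as in Lemma 4.1. The entries in row $\xi\in G^\nu$ are

$$1\ \text{ at }e_*,\qquad 0\ \text{ at the other }e_\omega,\qquad a_s\big(p,\xi,\theta^\nu(\xi)\big)\ \text{ at }v_{s,\nu}.$$

All inner suprema equal $1$ and are attained at $e_*$. Every point of $X$ is within $4^{-\nu}$ of $C^\nu$, which gives the bound on the lop-distance. Definition 3.1(a) holds because $F^\nu_p\ge F$ on $C^\nu\times D^\nu$, $F$ is continuous, and $D^\nu\to D$.

Fix $p$. For $x^\nu\in C^\nu$, let $\rho^\nu$ be the distribution of $(\xi,\theta^\nu(\xi))$ when $\xi$ has distribution $x^\nu$. We claim that, if $\rho^\nu\xrightarrow{N}\rho$, then

$$x^\nu\text{ is a recovery sequence along }N\iff\int a_\alpha(p,\xi,z)\,d\rho=0\ \text{ for all branches }\alpha.\tag{8}$$

Put $c^\nu_s=\int a_s(p,\xi,z)\,d\rho^\nu$ and $c_s=\int a_s(p,\xi,z)\,d\rho$. Both decrease along branches, $c^\nu_s\xrightarrow{N}c_s$, and $c_{\alpha|n}\downarrow\int a_\alpha\,d\rho$.

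*Necessity in* (8). Suppose that $\gamma=\int a_\alpha\,d\rho>0$. Choose $n^\nu\to\infty$ so slowly that $s^\nu=\alpha|n^\nu$ belongs to $T^\nu$ and $c^\nu_{s^\nu}\ge\gamma/2$ for large $\nu\in N$. Then $F^\nu_p(x^\nu,v_{s^\nu,\nu})\ge\gamma/2$. But $v_{s^\nu,\nu}$ converges to $\sum_n2^{-n}e_{\alpha|n}$, where $F$ vanishes.

*Sufficiency in* (8). Let $y^\nu\in D^\nu$ converge to $y$ along $N'\subset N$, so that $y\in D$. Let $\lambda^\nu_s$ be the weight of the vertex $v_{s,\nu}$ in $y^\nu$, with $\lambda^\nu_s=0$ for $s\notin T^\nu$. Then

$$F^\nu_p(x^\nu,y^\nu)=y^\nu_*+\sum_s\lambda^\nu_sc^\nu_s,$$

and we must show that the sum tends to zero along $N'$. From (7),

$$y^\nu_{(s,\nu)}=2^{-|s|}\lambda^\nu_s\quad(s\in T^\nu),\qquad y^\nu_t\ge2^{-|t|}\sum_{s\text{ extends }t}\lambda^\nu_s\quad(t\in T).\tag{9}$$

The first relation and convergence in $c_0(\Omega)$ give $\lambda^\nu_s\xrightarrow{N'}0$ for each fixed $s$.

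Let $\varepsilon>0$. For each $n$, there is a finite set $\Phi_n$ of nodes of length $n$ such that

$$\sum_{|t|=n,\ t\notin\Phi_n}y^\nu_t\le\varepsilon4^{-n}\quad\text{for all }\nu\in N'.$$

This is trivial for the ray, and it follows from convergence in $\ell^1(\Omega)$ for the full tree. Let $T_\varepsilon$ consist of the nodes $s$ with $s|n\in\Phi_n$ for all $n\le|s|$. The second relation in (9) yields

$$\sum_{s\notin T_\varepsilon}\lambda^\nu_s\le\sum_{n\geq1}2^n\varepsilon4^{-n}=\varepsilon.$$

The nodes $s\in T_\varepsilon$ with $c_s\ge\varepsilon$ form a finitely branching tree, which by hypothesis has no branch. By König's lemma, there is an $n$ such that $c_t<\varepsilon$ for each of the finitely many $t\in T_\varepsilon$ of length $n$. For large $\nu\in N'$ we also have $c^\nu_t<\varepsilon$ for these $t$, and hence $c^\nu_s<\varepsilon$ for all $s\in T_\varepsilon$ with $|s|\ge n$. The remaining nodes of $T_\varepsilon$ are finite in number, and their weights tend to zero. Therefore

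$$\limsup_{\nu\in N'}\sum_s\lambda^\nu_sc^\nu_s\le2\varepsilon.$$

This proves (8).

Now let $p\notin S$, and choose $\xi$ with $(p,\xi)\notin A$. Suppose that $x^\nu\in C^\nu$ converges along $N$ to the Dirac distribution at $\xi$. Along a further subsequence, $\rho^\nu$ converges to a distribution on $\{\xi\}\times[0,1]$. By Lemma 4.1(a) and (8), $x^\nu$ is not a recovery sequence along $N$. Thus no subsequence lop-converges to $F$.

Finally, let $p\in S$ and $x\in X$. We choose an $x$-measurable function $z:[0,1]\to[0,1]$ such that $\int a_\alpha(p,\xi,z(\xi))\,x(d\xi)=0$ for every branch $\alpha$.

- For the full tree, make $(p,\xi,z(\xi))$ clear at each of the countably many atoms of $x$, and put $z(\xi)=0$ elsewhere. This suffices by Lemma 4.1(b), since $\xi_\alpha$ is either an atom or has measure zero.
- For the ray, the clear points form a Borel set. The Jankov–von Neumann selection theorem [12, Theorem 18.1] gives a universally measurable $z$ with $(p,\xi,z(\xi))$ clear for all $\xi$.

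Let $\rho$ be the distribution of $(\xi,z(\xi))$ under $x$. Every point of $[0,1]^2$ is within $2^{-\nu}$ of the finite set $\{(\xi,\theta^\nu(\xi)):\xi\in G^\nu\}$. Let $\rho^\nu$ be the image of $\rho$ under a Borel nearest-point map onto this set, and let $x^\nu\in C^\nu$ be its first marginal. Then $\rho^\nu\to\rho$ and $x^\nu\to x$. By (8), $x^\nu$ is a recovery sequence. □

**Stochastic ambiguity with a scalar decision.** Let $Y=\mathcal P(\mathbb R)$, replace $X$ and $C^\nu$ by $[0,1]$, and use the same entries for every $\xi\in[0,1]$. Then $F^\nu_p(\xi,y)$ is the expectation under $y$ of a cost that equals $1$ at $*$, equals $2^{|s|}a_s(p,\xi,\theta^\nu(\xi))$ at $(s,\nu)$, and vanishes elsewhere. The proof of (8) applies with Dirac distributions $\rho^\nu$, and gives $R=A$. Hence every $\Pi^1_3$ set is realized by problems of the form in Sect. 2.2 with one decision variable. The approximating ambiguity sets are simplices of finitely supported distributions and do not depend on the decision.

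### 4.4 Domains that depend on the first variable

By Theorem 3.4(b), Borel families with closed convex hypographs cannot realize all $\Pi^1_3$ sets when $Y$ is reflexive. Nevertheless, lop-convergence of the whole sequence retains its full complexity. The construction uses the general domains of [16].

**Theorem 4.5** (Moving triangles) *Let $X=[0,1]$, let $Y$ be a separable infinite-dimensional Banach space, and let $S\subset P$ be $\Pi^1_3$. There is a Borel family with $\Lambda=S$ in which all bifunctions vanish on their domains, $C_p=C^\nu_p=X$, and $D_p(x)=\{0\}$. Each $D^\nu_p(x)$ is a possibly degenerate triangle with a vertex at $0$ that depends continuously on $(p,x)$.*

*Proof* Write $S$ as in (2), and represent $A$ on the full tree by Lemma 4.1. Define $v_{s,\nu}$ by (7) with choice (iii).

These points satisfy (6) for $s^\nu\in T^\nu$, and their limits are nonzero. Indeed, if $s^\nu\to\alpha$, they converge to $\sum_n2^{-n}e_{\alpha|n}$. Conversely, convergence of the coefficients in $c_0(\Omega)$ forces $2^{-|s^\nu|}\to0$, and it forces each $s^\nu|n$ to be eventually constant.

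Choose nonempty sets $\Gamma^\nu\subset T^\nu$ so that every nonempty finite set of nodes occurs infinitely often. For each $\nu$, take continuous hat functions $\lambda^\nu_s:[0,1]\to[0,1]$, $s\in\Gamma^\nu$, that sum to $1$. We choose them so that at most two are nonzero at any point and each equals $1$ somewhere. Put

$$m_\Gamma(p,x)=\min_{z\in[0,1]}\max_{s\in\Gamma}a_s(p,x,z),$$

$$D^\nu_p(x)=\operatorname{conv}\Big(\{0\}\cup\big\{m_{\Gamma^\nu}(p,x)\,\lambda^\nu_s(\theta^\nu(x))\,v_{s,\nu}:s\in\Gamma^\nu\big\}\Big).$$

Definition 3.1(a) holds with $y^\nu=0$. A sequence $x^\nu\to x$ is a recovery sequence exactly when $\operatorname{OutLim}D^\nu_p(x^\nu)=\{0\}$. We show that $R=A$, writing $m^\nu=m_{\Gamma^\nu}(p,x^\nu)$.

Let $u=(p,x,z)$ be clear. Choose $s^\nu\in\Gamma^\nu$ to maximize $a_s(u)$. Then choose $x^\nu$ within $2^{-\nu}$ of $x$ such that $\lambda^\nu_{s^\nu}(\theta^\nu(x^\nu))=1$. The set $D^\nu_p(x^\nu)$ is the segment from $0$ to $m^\nu v_{s^\nu,\nu}$, and

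$$m^\nu\le a_{s^\nu}(u)+\nu2^{-\nu}.$$

Suppose that $\tau^\nu v_{s^\nu,\nu}\xrightarrow{N}y\neq0$ with $0\le\tau^\nu\le m^\nu$. Shrinking $N$, we may assume that $\tau^\nu$ has a limit, which must be positive. Then $v_{s^\nu,\nu}$ converges along $N$, so $s^\nu\xrightarrow{N}\alpha$ for some branch $\alpha$. Hence $\limsup_{\nu\in N}m^\nu\le a_\alpha(u)=0$, a contradiction. Thus $(p,x)\in R$.

Now let $(p,x)\notin A$ and $x^\nu\to x$. Choose $s^\nu\in\Gamma^\nu$ with $\lambda^\nu_{s^\nu}(\theta^\nu(x^\nu))\ge1/2$. Call a node $t$ *recurrent* if, for infinitely many $\nu$, we have $m^\nu\ge1/2$ and $s^\nu$ extends or equals $t$.

Some branch consists entirely of recurrent nodes. Suppose not. For each $z$ there is a branch $\alpha$ with $a_\alpha(p,x,z)=1$, and hence a nonrecurrent node $t$ with $a_t(p,x,z)=1$. By compactness of $[0,1]$, some finite set $\Gamma$ of nonrecurrent nodes has $m_\Gamma(p,x)>1/2$. For infinitely many $\nu$, we then have $\Gamma^\nu=\Gamma$ and $m^\nu\ge1/2$. One node of $\Gamma$ equals $s^\nu$ for infinitely many of these $\nu$, so it is recurrent. This is a contradiction.

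Given a branch $\alpha$ of recurrent nodes, we find $N$ with $s^\nu\xrightarrow{N}\alpha$ and $m^\nu\ge1/2$ for $\nu\in N$. The points $v_{s^\nu,\nu}/4\in D^\nu_p(x^\nu)$ have a nonzero limit along $N$. Thus $(p,x)\notin R$. □

## 5 Consequences

We first turn the remark in [16] about geometric interpretations into a theorem. It allows any Polish family of sets attached to a bifunction in a Borel way, such as epigraphs of sup-projections of perturbed bifunctions. It also allows a gap between necessity and sufficiency.

**Corollary 5.1** (No geometric characterization) *Suppose that $X$ has no isolated points and $Y$ is not locally compact. Consider a condition on continuous bifunctions $F,F^1,F^2,\dots$ on $X\times Y$ that follows from tight lop-convergence of $F^\nu$ to $F$ and implies that some subsequence lop-converges to $F$.*

(a) *For some continuous family, the set of parameters that satisfy the condition is not $\Sigma^1_2$. If $Y$ is not $\sigma$-compact, the same holds with $\Sigma^1_3$.*

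(b) *The condition is not of the form "$\Psi_i(F^\nu)$ set-converges to $\Psi_i(F)$ for all $i\in I$". Here $I$ and $Z$ are Polish, the $\Psi_i(G)$ are closed subsets of $Z$, and $(i,p)\mapsto\operatorname{dist}(q,\Psi_i(G_p))$ is assumed Borel for every $q\in Z$ and every jointly continuous $G_p(x,y)$.*

*Proof* On a family that realizes $S$, the condition holds exactly for $p\in S$. Let $P$ be the Cantor set, and apply Theorem 4.3 to a $\Pi^1_k$ set that is not $\Sigma^1_k$, with $k=2$ or $3$. This proves (a).

Set-convergence of $\Psi^\nu$ to a closed set $\Psi$ means that, for every $q\in Z$, either $\operatorname{dist}(q,\Psi)=0$ and $\operatorname{dist}(q,\Psi^\nu)\to0$, or both $\operatorname{dist}(q,\Psi)$ and $\liminf\operatorname{dist}(q,\Psi^\nu)$ are positive. The distances are continuous in $q$, hence jointly Borel in $(q,i,p)$. So the condition in (b) is $\Pi^1_1$ on every continuous family, contrary to (a). □

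**Corollary 5.2** (Reflexivity) *Let $X=\mathcal P([0,1])$ and let $Y$ be a separable infinite-dimensional Banach space. Consider the Borel families whose hypographs $H_p(x)$, $H^\nu_p(x)$ are all closed and convex. Their sets $\Lambda^{\rm sub}$ are exactly the $\Pi^1_2$ sets if $Y$ is reflexive, and exactly the $\Pi^1_3$ sets if it is not.*

*Proof* Combine Theorems 3.4 and 4.4. □

Set-convergence, metrizable or not, can always be verified by extracting subsequences from subsequences. Lop-convergence cannot.

**Corollary 5.3** (Absence of a topology) *On $[0,1]\times\ell^2$, there are bifunctions with closed convex hypographs in the second variable that lop-converge subsequentially to a bifunction $F$ but do not lop-converge to $F$. Hence no topology on the bifunctions has lop-convergence as its convergence of sequences.*

*Proof* Apply Theorem 4.5 to a $\Pi^1_3$ set that is not $\Pi^1_2$. By Theorem 3.4(b), the inclusion $\Lambda\subset\Lambda^{\rm sub}$ is strict. In a topological space, however, a sequence converges to a point whenever every subsequence has a further subsequence converging to that point. □

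Our last consequence concerns a single sequence. Let $L$ be Gödel's constructible universe, and ZFC the usual axioms of set theory.

**Corollary 5.4** (Dependence on set theory) *Let $X=\mathcal P([0,1])$ and $Y=\mathcal P(\mathbb R)$, with $C^\nu$, $D^\nu$, and $F$ as in Theorem 4.4*(a). *There is an algorithm that, given $\nu$, prints a matrix game $F^\nu$ on $C^\nu\times D^\nu$ with rational entries in $[0,1]$, such that ZFC proves*

$$F^\nu\text{ lop-converges to }F\iff\text{every real number belongs to }L.$$

*In particular, if ZFC is consistent, it neither proves nor refutes this convergence.*

*Proof* Let $P$ be a single point and $A=[0,1]\cap L$. By Gödel's theorem, $A$ has a $\Sigma^1_2$ definition without parameters [8, Chap. 25]. The analytic set $B\subset[0,1]^2$ in the proof of Lemma 4.1 can therefore be given by a computable tree $U$ on $\{0,1\}\times\{0,1\}\times\mathbb N$. Specifically, $(\xi,z)\in B$ if and only if the first two components of some branch of $U$ are binary expansions of $\xi$ and $z$.

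Let $E_r$ be the union of the dyadic squares $I_t\times I_{t'}$ with $(t,t',r)\in U$. These sets decrease along branches, and (4) holds by König's lemma. Each $B_s$ is a finite union of dyadic squares that can be computed from $s$. In the max-metric, the functions (5), and their modifications for Lemma 4.1(b), take computable rational values at rational points. The entries in Theorem 4.4 are therefore rational and computable.

By that theorem, the games lop-converge to $F$ exactly when $A=[0,1]$. This statement is true in $L$ and becomes false when a Cohen real is added [8]. □

This differs from the arithmetical undecidability that affects even the convergence of computable sequences of numbers. By Shoenfield's absoluteness theorem [8, Chap. 25], no $\Pi^1_2$ statement changes its truth value when a Cohen real is added. That includes epi-convergence of a given sequence of continuous functions. Here the matrices stay the same and their lop-distance to $F$ stays at most $4^{-\nu}$, yet lop-convergence is lost.

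We leave one case open. For convex-concave bifunctions on product domains, with $X=\mathcal P([0,1])$ and $Y$ separable, reflexive, and infinite-dimensional, Theorems 3.4(a) and 4.4(b) place lop-convergence of the whole sequence between $\Pi^1_2$ and $\Pi^1_3$. We do not know its exact level.
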